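# On the Necessity of Logarithmic View for Answering Queries and Learning Agnostically with Attribute Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Decatur and Gennaro showed that a statistical query of logarithmic *view*, one which depends on logarithmically many attributes, can be answered from polynomially many examples with random attribute noise. We prove a converse. Fix any noise rate $0<\nu<1/2$ and let $\tau\le1/16$. Suppose that some method answers a $\{0,1\}$-valued query to within $\tau$ from $\mathrm{poly}(1/\tau)$ noisy examples, for every distribution and every target. Then the exact degree of the query as a real polynomial is $O(\log(1/\tau))$. Consequently it is a linear combination of $\mathrm{poly}(1/\tau)$ queries of view $O(\log(1/\tau))$.

The same argument determines which concept classes can be learned agnostically, over all distributions, at a fixed known attribute noise rate. Polynomially many examples suffice if and only if the difference of any two concepts has degree $O(\log n)$. This is equivalent to agnostic learnability by queries of logarithmic view and inverse polynomial tolerance, with no limit on their number. Proper agnostic learning in polynomial time is possible with noise if and only if it is possible without noise and the degree condition holds. In the PAC model we treat classes of unate functions which are closed under adding irrelevant attributes. For these, polynomial sample complexity forces DNF or CNF formulas of polynomial size and logarithmic width. For unrestricted classes in the PAC model, logarithmic view is not necessary.

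## 1 Introduction

We study the limits of learning from examples whose attributes have been corrupted at random. In Valiant's PAC model [20], a learner receives labelled examples from an unknown distribution and must find a hypothesis of small error. In the agnostic variant [12], the labels are arbitrary and the hypothesis must be nearly as accurate as the best concept in a given class. Attribute noise, introduced by Shackelford and Volper [17] and Sloan [19], flips each bit of each training instance independently with probability $\nu<1/2$. The hypothesis is still judged on clean data.

The first algorithms for this model were designed for particular classes, namely $k$-DNF [17] and conjunctions [8]. Decatur and Gennaro [7] found a general method based on the statistical query (SQ) model of Kearns [11]. They defined the view of a query as the number of attributes on which it depends. They then showed that the noise can be inverted on a query of view $w$ at a cost exponential in $w$. Thus an efficient SQ algorithm of logarithmic view tolerates attribute noise of any fixed known rate. It also tolerates classification noise and randomly covered attributes.

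Their result stands in contrast with that of Kearns, who showed that *every* query can be answered in the presence of classification noise. One would like to know whether the restriction on the view belongs to the problem or only to the method. A better estimator could be biased, nonlinear or tailored to the query, and might work only at small noise rates. For covered attributes better estimators do exist: Moitra and Saks [15] handle conjunctions of any length with polynomially many examples.

We show that for attribute noise the restriction belongs to the problem. Fix $0<\nu<1/2$ and let $\tau\le 1/16$. If a $\{0,1\}$-valued query can be answered to within $\tau$ from $\mathrm{poly}(1/\tau)$ noisy examples, for all distributions and targets, then it has degree $O(\log(1/\tau))$. Such a query is a short linear combination of queries of logarithmic view. Linear combinations must be allowed, since a decision tree of depth $\log n$ can depend on $n-1$ attributes. It follows that any efficient SQ algorithm whose queries can be answered in this sense can be rewritten as an efficient algorithm of logarithmic view.

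We next drop the assumption that the learner uses statistical queries. We show that an arbitrary class is agnostically learnable from polynomially many noisy examples if and only if the difference of any two of its members has degree $O(\log n)$. The lower bound allows unlimited computation, arbitrary hypotheses and exact knowledge of the distribution of clean instances. Hence a class which is agnostically learnable at one fixed positive noise rate is agnostically learnable at every fixed known rate below $1/2$, even with simultaneous classification noise and covering. For proper learners we give a matching statement about running time.

In the PAC model the labels carry more information, and conjunctions are learnable despite their high degree. Here we consider classes of unate functions, monotone functions among them, which are closed under adding irrelevant attributes. If such a class is learnable from polynomially many noisy examples, then for each $n$ either all of its concepts have DNF formulas of polynomial size and logarithmic width, or all have such CNF formulas. We also show by example that logarithmic view is not necessary for PAC learning without some assumption on the class.

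The closest earlier lower bounds concern particular queries or distributions. De, O'Donnell and Servedio [6] and Polyanskiy, Suresh and Wu [16] studied population recovery. In our terms, they showed that a conjunction of $d$ literals costs $\exp(\Theta(d^{1/3}\log^{2/3}(1/\tau)))$ examples when $d$ is large compared with $\log(1/\tau)$. This gives our query theorem for conjunctions, with much better constants. Bshouty, Jackson and Tamon [4] gave Fourier-analytic lower bounds for learning over the uniform distribution. Kou, Wang and Meka [13] determined the cost of learning large-margin halfspaces with covered attributes.

A natural way to reach a general query is through its sensitivity $s$, since Huang [10] proved that the degree is at most $s^2$. However, the square is unavoidable, and it separates polynomial from quasi-polynomial cost. The AND of $\log n$ disjoint ORs, each of $\log n$ variables, has sensitivity $\log n$ and degree $\log^2 n$. We therefore count nonvanishing differences of high order. We show that if the degree is much larger than $k$, then at some point there are $r^k$ such differences of order $k$ or $2k$, where $r$ grows with the ratio of the degree to $k$. Averaging these differences keeps an exponentially small signal in the clean data and leaves a far smaller one in the noisy data. For $k=1$ the counting idea is that of Simon [18]. Gopalan, Servedio, Tal and Wigderson [9] studied related higher-order quantities at a random point.

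Section 2 describes the models. Section 3 proves the main theorem on queries. Section 4 treats agnostic learning and gives a consequence for approximation by polynomials. Section 5 treats PAC learning of unate classes. Section 6 shows which assumptions cannot be dropped.

## 2 Learning Models

Throughout, $X=\{0,1\}^n$ and logarithms are to base 2. A class $\mathcal F$ consists of a nonempty set $\mathcal F_n$ of functions $X\to\{0,1\}$ for each $n$.

### 2.1 Noise-free and Noise-tolerant Learning

For a distribution $P$ on labelled examples $\langle x,l\rangle$, let $\mathrm{err}_P(h)=\Pr[h(x)\ne l]$. An *agnostic* learner receives examples from an arbitrary $P$. With probability at least $1-\delta$, it must output an $h$ satisfying
$$\mathrm{err}_P(h)\le\min_{f\in\mathcal F_n}\mathrm{err}_P(f)+\epsilon .$$
A *PAC* learner must do so only when $x$ is drawn from an arbitrary distribution $D$ and $l=f(x)$ for a target $f\in\mathcal F_n$. A learner is *proper* if $h\in\mathcal F_n$. Otherwise $h$ is unrestricted and may be randomized. "Polynomial" means polynomial in $N=n/(\epsilon\delta)$.

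We consider three independent corruptions of the training examples.

- *Attribute noise* flips each attribute with probability $\nu<1/2$.
- *Random covering* hides each attribute with probability $\rho<1$.
- *Classification noise* flips the label with probability $\eta<1/2$.

All rates are fixed constants known to the learner. Arithmetic on them and biased coin flips take unit time. Unless covering or classification noise is mentioned, a *noisy example* has attribute noise only.

Our lower bounds use the following standard fact. It holds because the total variation distance between $m$-fold products is at most $m$ times that between the factors.

**Fact A** *Let two distributions have total variation distance at most $\lambda$, and let each have a set of acceptable outputs, the two sets being disjoint. A procedure which takes $m$ draws and gives an acceptable output with probability at least $2/3$ under each distribution has $m\ge1/(3\lambda)$.*

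### 2.2 Statistical Query Learning

A statistical query is a pair $[\chi,\tau]$, where $\chi:X\times\{0,1\}\to\{0,1\}$ and $\tau$ is the tolerance. The oracle returns $P_\chi=\Pr[\chi(x,l)=1]$ to within $\tau$. An SQ algorithm is *efficient* if its running time, the time to evaluate each $\chi$, and each $1/\tau$ are polynomial. It has *logarithmic view* if each of its queries depends on $O(\log N)$ attributes.

We say that *$m$ examples answer $\chi$ to within $\tau$ at rate $\nu$* if there is an estimator with the following property. For every distribution $D$ and every target $f:X\to\{0,1\}$, given $m$ noisy examples, it outputs $P_\chi$ to within $\tau$ with probability at least $2/3$. The estimator may depend on $\chi$, $\tau$ and $\nu$, and its running time is unrestricted. The simulation in [7] works for all $D$ and $f$ in this way. Our lower bound uses only the two constant targets.

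An SQ algorithm is *answerable at rate $\nu$* if there is a constant $c$ such that $(N/\tau)^c$ examples answer each of its queries to within $\tau$, for every $0<\tau<1$.

### 2.3 Degree and Differences

For $U\subseteq\{1,\dots,n\}$, let $\pi_U(x)=(-1)^{\sum_{i\in U}x_i}$. Each $g:X\to\mathbb R$ has a unique expansion $g=\sum_U\hat g(U)\pi_U$. Its *degree* is the largest $|U|$ with $\hat g(U)\ne0$, and the zero function has degree 0. The degree of a query $\chi$ is the larger of the degrees of $\chi(\cdot,0)$ and $\chi(\cdot,1)$. The next fact is well known, and we verify it in the Appendix.

**Fact B** *If $g:X\to\{-1,0,1\}$ has degree at most $w$, then every $\hat g(U)$ is an integer multiple of $2^{-w}$, at most $4^w$ of them are nonzero, and $\sum_U|\hat g(U)|\le2^w$.*

Suppose that $\langle x,l\rangle$ undergoes all three corruptions, and that we replace each covered attribute by a fair coin. Call the result $\langle x',l'\rangle$, and let $\theta=(1-\rho)(1-2\nu)$. By independence, for $a\in\{0,1\}$,
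$$E\big[(1-2l')^a\pi_U(x')\big]=(1-2\eta)^a\,\theta^{|U|}\,E\big[(1-2l)^a\pi_U(x)\big].\tag{1}$$

Let $x^R$ denote $x$ with the attributes in $R$ flipped. The *difference* of $g$ along $S$ is
$$\partial_Sg(x)=\sum_{R\subseteq S}(-1)^{|S|-|R|}g(x^R).$$
For disjoint $S$ and $T$ we have $\partial_{S\cup T}=\partial_T\partial_S$. Since $\partial_{\{i\}}\pi_U$ equals $-2\pi_U$ if $i\in U$ and 0 otherwise,
$$\partial_Sg=(-2)^{|S|}\sum_{U\supseteq S}\hat g(U)\pi_U.\tag{2}$$
In particular, flipping an attribute in $S$ changes only the sign of $\partial_Sg(x)$.

## 3 Answering Queries with Attribute Noise

In this section we determine which queries can be answered at polynomial cost.

**Theorem 1** *For every $0<\nu<1/2$ and $c\ge1$ there is a constant $C=C(c,\nu)$ with the following property. If $\tau\le1/16$, and at most $\tau^{-c}$ examples answer the query $\chi$ to within $\tau$ at rate $\nu$, then*
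$$\deg\chi\le C\log(1/\tau).$$

**Note:** The bound does not depend on $n$, and the hypothesis concerns a single tolerance and a single noise rate. Our constant is large: $C=r2^r$, where $r=\lceil2^{8c+2}/\nu^2\rceil$.

The proof uses four lemmas. The first is a familiar halving argument, which Wigderson and Yehudayoff [21] also use in population recovery.

**Lemma 2** *Let $Z\subseteq X$ be nonempty. There are a point $x\in Z$ and a set $J$ of at least $n-\log|Z|$ attributes such that $x^R\notin Z$ for every nonempty $R\subseteq J$.*

**Proof:** Choose $x_1,\dots,x_n$ in order, keeping the points of $Z$ which agree with the choices made so far. If all of these points have the same value at attribute $i$, choose that value and put $i$ in $J$. Otherwise choose a value taken by at most half of them. The kept set is never empty, so the second case occurs at most $\log|Z|$ times.

Now let $R\subseteq J$ be nonempty, with least element $i$. The point $x^R$ agrees with $x$ before attribute $i$ and differs from it at $i$. Since $i\in J$, no point of $Z$ does this. $\square$

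The second lemma turns high degree into many nonvanishing differences at one point.

**Lemma 3** *Let $k$ and $r$ be positive integers, and let $g:X\to\mathbb R$ have degree $d\ge kr2^r$. There are a point $x$ and an order $j\in\{k,2k\}$ such that $\partial_Sg(x)\ne0$ for at least $r^k$ sets $S$ of size $j$.*

**Proof:** Fix $U$ with $|U|=d$ and $\hat g(U)\ne0$. For each $S\subseteq U$ of size $k$, let $Z_S=\{x:\partial_Sg(x)\ne0\}$. By Equation 2, each $Z_S$ is nonempty.

Suppose first that $|Z_S|>2^{n-rk}$ for every such $S$. The expected number of these sets which contain a uniformly random point is then at least
$$\binom dk2^{-rk}\ge\left(\frac d{k2^r}\right)^k\ge r^k .$$
Some point attains this number, and we take $j=k$.

Otherwise $|Z_S|\le2^{n-rk}$ for some $S$. Lemma 2, applied to $Z_S$, gives a point $x$ and a set $J$ with $|J|\ge rk$. The set $Z_S$ is invariant under flipping any attribute in $S$, so $J$ is disjoint from $S$. For every $T\subseteq J$ of size $k$,
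$$\partial_{S\cup T}\,g(x)=\sum_{R\subseteq T}(-1)^{k-|R|}\partial_Sg(x^R)=(-1)^k\partial_Sg(x)\ne0 .$$
There are at least $\binom{rk}k\ge r^k$ such sets $T$, and we take $j=2k$. $\square$

A *signed example* is a random pair $(z,b)$ with $z\in X$, in which $b$ is uniform on $\{-1,1\}$. Let $D_+$ and $D_-$ be the distributions of $z$ given $b=1$ and given $b=-1$. Let $z'$ be $z$ after attribute noise. We define the *leakage* of the signed example as
$$\sum_{y\in X}\big|\Pr[z'=y,\,b=1]-\Pr[z'=y,\,b=-1]\big|=\max_{\phi:X\to[-1,1]}E[b\,\phi(z')].$$
This is the total variation distance between the noisy versions of $D_+$ and $D_-$.

**Lemma 4** *Let $g$ be integer-valued and let $j\ge1$. Let $\mathcal S$ be a nonempty family of sets of size $j$, with $\partial_Sg(x)\ne0$ for each $S\in\mathcal S$, and let $\sigma_S$ be the sign of $\partial_Sg(x)$. Draw $S\in\mathcal S$ and then $R\subseteq S$ uniformly, and put*
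$$z=x^R,\qquad b=\sigma_S(-1)^{j-|R|}.$$
*Then $(z,b)$ is a signed example, $E[b\,g(z)]\ge2^{-j}$, and the leakage is at most $\big((2\nu)^j|\mathcal S|\big)^{-1/2}$.*

**Proof:** For any function $h$,
$$E[b\,h(z)]=\frac{2^{-j}}{|\mathcal S|}\sum_{S\in\mathcal S}\sigma_S\,\partial_Sh(x).\tag{3}$$
Taking $h=1$ shows that $b$ is uniform. Taking $h=g$ gives $E[b\,g(z)]\ge2^{-j}$, since each summand is a positive integer.

To bound the leakage, fix $\phi:X\to[-1,1]$. Let $e$ be the random vector of flips, and take $h(y)=E[\phi(y\oplus e)]$, so that $E[b\,\phi(z')]=E[b\,h(z)]$. Define
$$L_i=\begin{cases}\nu/(1-\nu)&\text{if }e_i=0,\\(1-\nu)/\nu&\text{if }e_i=1.\end{cases}$$
Changing $e_i$ multiplies the probability of $e$ by $L_i$. Hence $h(x^R)=E[\phi(x\oplus e)\prod_{i\in R}L_i]$, and
$$\partial_Sh(x)=E\Big[\phi(x\oplus e)\prod_{i\in S}(L_i-1)\Big].$$
The variables $L_i-1$ are independent, with mean 0 and variance
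$$\kappa=\frac{(1-2\nu)^2}{\nu(1-\nu)}\le\frac2\nu .$$
The products belonging to distinct sets $S$ are therefore orthogonal. By the Cauchy–Schwarz inequality,
$$\sum_{S\in\mathcal S}\sigma_S\,\partial_Sh(x)\le E\Big[\Big(\sum_{S\in\mathcal S}\sigma_S\prod_{i\in S}(L_i-1)\Big)^2\Big]^{1/2}=\big(|\mathcal S|\kappa^j\big)^{1/2}.$$
Substituting into Equation 3 and using $\kappa/4\le1/(2\nu)$ gives the bound. $\square$

We combine the last two lemmas in a form which will be used again in Section 4.

**Lemma 5** *Let $C=C(c,\nu)$ be as in the note to Theorem 1, and let $\tau\le1/16$. If $g$ is integer-valued and $\deg g>C\log(1/\tau)$, then there is a signed example with $E[b\,g(z)]>\tau$ and leakage at most $\tau^c/4$.*

**Proof:** Let $k$ be the largest integer with $4^{-k}>\tau$. Then $1\le k\le\log(1/\tau)$ and $2^{-4k}\le4^{-(k+1)}\le\tau$. Since $\deg g\ge kr2^r$, Lemma 3 supplies at least $r^k$ sets of a common size $j$, with $1\le j\le2k$, to which Lemma 4 applies. The resulting signed example has $E[b\,g(z)]\ge4^{-k}>\tau$. As $2\nu<1$, its leakage is at most
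$$(4\nu^2r)^{-k/2}\le2^{-(4c+2)k}\le\tau^c/4 .\qquad\square$$

**Proof of Theorem 1:** Suppose that $g=\chi(\cdot,l)$ has degree greater than $C\log(1/\tau)$ for some label $l$. Take the signed example of Lemma 5, and let the target be the constant $l$. The values of $P_\chi$ under $D_+$ and $D_-$ differ by $2E[b\,g(z)]>2\tau$, so no answer is acceptable for both. The two distributions of noisy examples are at distance at most $\tau^c/4$. By Fact A, at least $\frac43\tau^{-c}$ examples are needed, which is a contradiction. $\square$

Theorem 1 shows that a cost exponential in the degree is unavoidable for each individual query, as long as the dependence on the tolerance is polynomial.

**Corollary 6** *Fix $0<\nu<1/2$ and $c\ge1$, and let $\chi$ have degree $d$. Then $O\big((2/(1-2\nu))^{2d}\,\tau^{-2}\big)$ examples answer $\chi$ to within $\tau$. Conversely, if $K\ge1$ and $K\tau^{-c}$ examples suffice for every $0<\tau<1$, then $K\ge2^{d/C(c+1,\nu)}/16$.*

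**Proof:** Write $g_l=\chi(\cdot,l)$. On a noisy example $\langle x',l\rangle$, the quantity $\sum_U\hat g_l(U)(1-2\nu)^{-|U|}\pi_U(x')$ has mean $P_\chi$. By Fact B its absolute value is at most $(2/(1-2\nu))^d$, and the upper bound follows by averaging. This is the estimator of [7], written in the Fourier basis.

For the converse, take $\tau=1/(16K)$. Then $K\tau^{-c}\le\tau^{-(c+1)}$, and Theorem 1 applies. $\square$

We can now state the converse to the simulation theorem of [7].

**Corollary 7** *A class has an efficient SQ algorithm which is answerable at some fixed rate $0<\nu<1/2$ if and only if it has an efficient SQ algorithm of logarithmic view.*

**Proof:** An algorithm of logarithmic view is answerable by Corollary 6, since degree is at most view.

Suppose that an algorithm is answerable. For $\tau_0=1/(16N)$ we have $(N/\tau_0)^c\le\tau_0^{-2c}$. By Theorem 1, all of its queries have degree at most some $w=O(\log N)$. For such a query, with $g_a=\chi(\cdot,a)$,
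$$P_\chi=\sum_{a\in\{0,1\}}\sum_U\hat g_a(U)\Big(\Pr[l=a,\ \pi_U(x)=1]-\Pr[l=a,\ \pi_U(x)=-1]\Big).$$
By Fact B, the right side involves at most $4^{w+1}$ queries of view at most $w$. Asking them with tolerance $\tau2^{-w-2}$ determines $P_\chi$ to within $\tau$.

It remains to find the coefficients. Given the ability to evaluate a Boolean function, the algorithm of Kushilevitz and Mansour [14] finds a list of sets which includes every $U$ whose coefficient has magnitude at least $t$. It runs in time $\mathrm{poly}(n,1/t,\log(1/\delta'))$ and fails with probability at most $\delta'$. We take $t=2^{-w}$, estimate each listed coefficient by sampling, and round to the nearest multiple of $2^{-w}$. This recovers the exact expansion in polynomial time. We allot failure probability $\delta/2$ to these computations and run the original algorithm with $\delta/2$. $\square$

## 4 Tolerating Attribute Noise and Arbitrary Labels

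In this section the learner need not use statistical queries. Define
$$\Delta(\mathcal F_n)=\max_{f,f'\in\mathcal F_n}\deg(f-f').$$
If $\mathcal F_n$ contains a constant function, this is simply the largest degree of a concept.

**Theorem 8** *The following are equivalent for every class $\mathcal F$.*

1. *For some fixed $0<\nu<1/2$, $\mathcal F$ is agnostically learnable from polynomially many examples with attribute noise rate $\nu$.*
2. *$\Delta(\mathcal F_n)=O(\log n)$.*
3. *$\mathcal F$ is agnostically learnable by an SQ algorithm of logarithmic view and inverse polynomial tolerance.*
4. *For all fixed known $\nu<1/2$, $\eta<1/2$ and $\rho<1$, $\mathcal F$ is agnostically learnable from polynomially many examples with simultaneous attribute noise, classification noise and covering.*

**Note:** None of the four conditions bounds the running time, and condition 3 does not bound the number of queries.

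**Proof:** (1 ⇒ 2) We claim that if $\epsilon\le1/32$ and $(2\epsilon)^{-c}$ examples suffice with $\delta=1/3$, then
$$\Delta(\mathcal F_n)\le C(c,\nu)\log\frac1{2\epsilon}.\tag{4}$$
The implication follows by taking $\epsilon=1/(32n)$, since any polynomial sample bound is then at most a fixed power of $1/(2\epsilon)$.

Suppose that $g=f-f'$ violates the bound. Apply Lemma 5 to $g$ with $\tau=2\epsilon$. Let $P_+$ be the distribution of $\langle z,(1+b)/2\rangle$, and let $P_-$ be that of $\langle z,(1-b)/2\rangle$. These have the same instances and opposite labels, so every hypothesis satisfies
$$\mathrm{err}_{P_+}(h)+\mathrm{err}_{P_-}(h)=1 .$$
On the other hand, since $b$ is uniform,
$$\mathrm{err}_{P_+}(f)+\mathrm{err}_{P_-}(f')=\Big(\tfrac12-E[b\,f(z)]\Big)+\Big(\tfrac12+E[b\,f'(z)]\Big)<1-2\epsilon .$$
Thus no hypothesis is acceptable for both distributions. The distance between their noisy versions equals the leakage, which is at most $\tau^c/4$. Fact A now gives a contradiction.

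(2 ⇒ 3) Let $w=\Delta(\mathcal F_n)$ and fix $f_0\in\mathcal F_n$. For $f\in\mathcal F_n$ and $g=f-f_0$,
$$\mathrm{err}_P(f)-\mathrm{err}_P(f_0)=E[(1-2l)g(x)]=\sum_{|U|\le w}\hat g(U)\,E[(1-2l)\pi_U(x)].\tag{5}$$
For each $U$ with $|U|\le w$, ask for the probability that $(1-2l)\pi_U(x)=1$, with tolerance $\epsilon2^{-w-2}$. By Fact B, the answers determine the left side of Equation 5 to within $\epsilon/2$, for every $f$ at once. Output the $f$ with the least estimate.

(3 ⇒ 4) Let the algorithm have view $w$ and least tolerance $\tau$. Consider the moments $E[(1-2l)^a\pi_U(x)]$ with $a\in\{0,1\}$ and $|U|\le w$. There are at most $2(n+1)^w$ of them. The value of any query of view $w$ is a combination of at most $2^{w+1}$ moments, with coefficients in $[-1,1]$. It therefore suffices to estimate every moment to within $\tau2^{-w-1}$ before the algorithm starts. By Equation 1, Hoeffding's inequality and a union bound, this can be done with failure probability $\delta/2$ from
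$$O\left(\frac{(2/\theta)^{2w}}{(1-2\eta)^2\tau^2}\Big(w\log(n+1)+\log\frac2\delta\Big)\right)$$
examples. This number is polynomial.

(4 ⇒ 1) Take $\nu=1/4$ and $\eta=\rho=0$. $\square$

Since $P_+$ and $P_-$ have the same instance distribution, the lower bound holds even if that distribution is given to the learner. By contrast, clean unlabelled data removes the exponential cost for large-margin halfspaces with covering [13].

The proof also applies beyond polynomial sample sizes. If $K\ge1$ and $K\epsilon^{-c}$ examples suffice for every $\epsilon$, then Equation 4 with $\epsilon=1/(32K)$ and exponent $2c+1$ gives $\Delta=O(\log(2K))$. In the other direction, $2^{O(\Delta+1)}\epsilon^{-2}\log(2n/\delta)$ examples always suffice.

We next show that, for proper learners, the degree is the only obstacle which noise adds to efficient learning.

**Theorem 9** *Fix $0<\nu<1/2$. A class $\mathcal F$ is properly agnostically learnable in polynomial time with attribute noise rate $\nu$ if and only if it is properly agnostically learnable in polynomial time without noise and $\Delta(\mathcal F_n)=O(\log n)$. In that case it is so learnable with all three corruptions at any fixed known rates.*

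**Proof:** A learner with clean examples can add noise itself. Together with Theorem 8, this proves necessity.

For sufficiency we add further noise and extrapolate back to zero noise, an idea taken from Cook and Stefanski [5]. Let $w=O(\log n)$ be a positive integer which bounds $\Delta(\mathcal F_n)$, and put $t_j=j\theta/w$ for $0\le j\le w$. In the Appendix we give coefficients $c_j$ such that
$$\sum_jc_j\,t_j^{\,i}=1\quad(0\le i\le w),\qquad\Lambda:=\sum_j|c_j|\le(2e/\theta)^w.\tag{6}$$

Given a corrupted example, fill its covered attributes with fair coins. Choose $j$ with probability $|c_j|/\Lambda$. Flip each attribute with probability $(1-j/w)/2$, and flip the label if $c_j<0$. Let $P'$ be the distribution of the result. By Equations 1 and 6, for $|U|\le w$,
$$E_{P'}[(1-2l)\pi_U(x)]=\gamma\,E_P[(1-2l)\pi_U(x)],\qquad\text{where }\gamma=\frac{1-2\eta}\Lambda .$$
By Equation 5, the difference between the errors of any two concepts under $P'$ is $\gamma$ times the difference under $P$. We may therefore run the noise-free learner on $P'$ with accuracy $\gamma\epsilon$. Its output is a concept within $\epsilon$ of optimal for $P$, and $1/\gamma$ is polynomial. $\square$

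The same extrapolation gives a consequence which does not mention noise.

**Corollary 10** *For every $c\ge1$ there is a constant $C'$ with the following property. If $\tau\le1/32$, and $f:X\to\{0,1\}$ is within $\tau$ at every point of a polynomial $p$ of degree at most $c\log(1/\tau)$, then $\deg f\le C'\log(1/\tau)$.*

**Proof:** Take $\nu=1/4$, $\rho=0$ and $w=\lceil c\log(1/\tau)\rceil$. Given a noisy instance, choose $j$ and add noise as above, obtaining $x''$. The variable $\Lambda\,\mathrm{sign}(c_j)\,p(x'')$ has mean $E_D[p]$ and absolute value at most $2(4e)^w$. Hence $\mathrm{poly}(1/\tau)$ examples answer the query $\chi(x,l)=f(x)$ to within $2\tau$, and Theorem 1 applies. $\square$

**Note:** The general relation between exact and approximate degree [1] gives only $O(\log^2(1/\tau))$ here. The acceptance probability of a $T$-query quantum algorithm has degree at most $2T$ [2]. Thus a total Boolean function computed with $T$ quantum queries and error $2^{-\Omega(T)}$ has degree $O(T)$.

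## 5 PAC Learning of Unate Classes

We now return to labels given by a target in the class. A function $f$ is *unate* if, for some point $a$, the function $x\mapsto f(x\oplus a)$ is monotone. A *minterm* of $f$ is then a minimal set $S$ with $f(a^S)=1$. The function $f$ has a DNF formula with one term of $|S|$ literals for each minterm $S$. The complement of a unate function is unate.

We say that $\mathcal F$ is *closed under adding irrelevant attributes* if, for every $f\in\mathcal F_n$, both $(u,v)\mapsto f(u)$ and $(u,v)\mapsto f(v)$ belong to $\mathcal F_{2n}$.

**Theorem 11** *Let $\mathcal F$ be a class of unate functions which is closed under adding irrelevant attributes. Suppose that $\mathcal F$ is PAC learnable from polynomially many examples at some fixed attribute noise rate $0<\nu<1/2$. Then for each $n\ge2$, either every $f\in\mathcal F_n$ has a DNF formula with $n^{O(1)}$ terms of $O(\log n)$ literals, or every $f\in\mathcal F_n$ has a CNF formula with $n^{O(1)}$ clauses of $O(\log n)$ literals.*

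**Proof:** There is a constant $c\ge1$ such that, for every integer $j\ge\log n$, the learner uses at most $2^{cj}$ examples on $\mathcal F_{2n}$ with $\epsilon=2^{-j-2}$ and $\delta=1/3$. For such a $j$, call a function $f$ on $X$ *$j$-hidden* if there are distributions $\alpha$ and $\beta$ such that

- $\Pr_\alpha[f=1]\ge2^{1-j}$ and $\Pr_\beta[f=1]=0$, and
- the noisy versions of $\alpha$ and $\beta$ are at distance at most $2^{-cj}/4$.

We first show that there are no $f,f'\in\mathcal F_n$ such that $f$ and $1-f'$ are both $j$-hidden. As in the lower bounds of [3, 13], we construct two learning problems which look alike but disagree on a common component.

Let $\alpha,\beta$ be the distributions for $f$, and let $\alpha',\beta'$ be those for $1-f'$. Let $\mu$ be $\alpha$ conditioned on $f=1$, and let $\mu'$ be $\alpha'$ conditioned on $f'=0$. In each problem the label is a fair coin, and the instance $(u,v)$ is drawn as follows.

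| Target | Label 1 | Label 0 |
|---|---|---|
| $f(u)$ | $\mu\times\alpha'$ | $\beta\times\mu'$ |
| $f'(v)$ | $\mu\times\beta'$ | $\alpha\times\mu'$ |

In both rows the labels agree with the target. Comparing the rows column by column, we see that the distributions of noisy examples are at distance at most $2^{-cj}/4$. Each problem contains $\mu\times\mu'$ with weight at least $2^{-j}$, labelled 1 in the first and 0 in the second. The two errors of any hypothesis therefore sum to at least $2^{-j}>2\epsilon$. This contradicts Fact A.

Next let $r=\lceil2^{2c+3}/\nu\rceil$. We show that a unate $f$ is $j$-hidden in each of two cases, by applying Lemma 4 with $g=f$.

- *There is a minterm $M$ with $|M|\ge rj$.* Take $x=a^M$, and let $\mathcal S$ consist of the subsets of $M$ of size $j$.
- *There are at least $r^j$ minterms of a common size between 1 and $j$.* Take $x=a$, and let $\mathcal S$ consist of these minterms.

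In both cases $|\mathcal S|\ge r^j$. By minimality, each $S\in\mathcal S$ has exactly one subset $R$ with $f(x^R)=1$. For this subset, $\partial_Sf(x)=(-1)^{|S|-|R|}$. Thus Lemma 4 applies, and $b=1$ whenever $f(z)=1$. It follows that
$$\Pr_{D_-}[f=1]=0\qquad\text{and}\qquad\Pr_{D_+}[f=1]=2E[b\,f(z)]\ge2^{1-j}.$$
The leakage is at most $(2\nu r)^{-j/2}\le2^{-(c+2)j}\le2^{-cj}/4$, so $f$ is $j$-hidden.

Finally, let $j_0=\lceil\log n\rceil$. For each of the values $j_0$, $rj_0$ and $r^2j_0$, either no member of $\mathcal F_n$ is hidden at that value, or no complement of a member is. The same alternative holds for two of the values, say $j<j'$, and these satisfy $rj\le j'$.

Suppose that it is the first alternative, and let $f\in\mathcal F_n$. As $f$ is not $j$-hidden, all of its minterms have size less than $rj\le j'$. As $f$ is not $j'$-hidden, it has fewer than $r^{j'}$ minterms of each positive size. Hence $f$ has a DNF formula with at most $j'r^{j'}=n^{O(1)}$ terms, each of fewer than $j'=O(\log n)$ literals. The second alternative gives CNF formulas in the same way. $\square$

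These are the formulas to which the elimination algorithm in [7, Section 6] applies. Given $L$ candidate terms, it asks how often each is satisfied by a negative example, with tolerance $\epsilon/(2L)$, and keeps those whose answer is at most $\epsilon/(2L)$. For each $n$, this algorithm or its dual learns the class in Theorem 11 with view $O(\log n)$.

If $|\mathcal F_n|$ is polynomial, then so is $L$, and the conclusion of Theorem 11 is also sufficient for polynomial sample complexity. In general $L$ may be $n^{O(\log n)}$, and we do not claim sufficiency or inverse polynomial tolerance.

## 6 Limits of the Converse

Theorem 1 has no analogue for covering alone. A conjunction of $n$ literals has degree $n$, yet $\mathrm{poly}(n/\tau)$ covered examples answer it [15]. The theorem also fails for real-valued queries. The function $x\mapsto E[\phi(x\oplus e)]$ is answered by averaging $\phi$ over the noisy sample, and it has the same degree as $\phi$.

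In the PAC model, logarithmic view is not necessary without some assumption on the class.

**Proposition 1** *There is a class, with two concepts for each large $n$, which is PAC learnable from polynomially many examples at every fixed attribute noise rate $\nu<1/2$, but for which every SQ algorithm has view $\Omega(\sqrt n/\log n)$.*

**Proof:** Let $k=\lceil\sqrt n\rceil$ and $w=\lfloor k/(2\log(n+1))\rfloor$. Choose a uniformly random $(k+1)\times n$ matrix over $GF(2)$. Except with probability $2^{k+1}e^{-n/18}+(n+1)^w2^{-k}=o(1)$, it has two properties: every nontrivial combination of its rows has weight at least $n/3$, and any $w$ columns of its first $k$ rows are linearly independent. Fix such a matrix. Let $V$ be the span of the first $k$ rows, and let $V'$ be the translate of $V$ by the last row. The concepts are the indicator functions of $V$ and $V'$.

Let $D$ be uniform on $V\cup V'$. Under either target, the label and any $w$ attributes are independent fair bits. Queries of view $w$ thus have the same values for both targets. The targets disagree everywhere on $V\cup V'$, so such queries do not suffice for $\epsilon,\delta<1/2$.

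With noisy examples, decode each positive example to the nearest point of $V\cup V'$. By Hoeffding's inequality, decoding fails with probability at most $2^{k+1}e^{-(1-2\nu)^2n/6}$, which is below $1/3$ for large $n$. A majority vote over $O(\log(1/\delta))$ positive examples identifies the target. If that many do not appear among $O(\epsilon^{-1}\log(1/\delta))$ examples, output the constant 0. The finitely many remaining values of $n$ are handled by estimating the errors of both concepts with Corollary 6. $\square$

Finally, we have not determined the best constant in Theorem 1. Lemma 3 requires $d/k$ to be exponential in $r$. For $k=1$ and Boolean $g$, Huang's theorem shows that $d\ge r^2$ is enough. We do not know whether a polynomial in $r$ suffices for every $k$.

## Appendix

**Verifying Fact B:** Inclusion–exclusion gives
$$g(x)=\sum_S\partial_Sg(0)\prod_{i\in S}x_i .$$
The coefficients are integers, and by Equation 2 they vanish for $|S|>w$. Substituting $x_i=(1-\pi_{\{i\}}(x))/2$ shows that every $\hat g(U)$ is an integer multiple of $2^{-w}$. By Parseval's identity, $\sum_U\hat g(U)^2\le1$. Hence at most $4^w$ coefficients are nonzero, and
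$$\sum_U|\hat g(U)|\le2^w\sum_U\hat g(U)^2\le2^w .$$

**Verifying the Extrapolation Coefficients:** Define
$$c_j=\prod_{i\ne j}\frac{1-t_i}{t_j-t_i}.$$
By Lagrange interpolation, $\sum_jc_j\,q(t_j)=q(1)$ for every univariate polynomial $q$ of degree at most $w$. This gives the first part of Equation 6. Each numerator lies in $[0,1]$, and
$$\prod_{i\ne j}|t_j-t_i|=(\theta/w)^w\,j!\,(w-j)! .$$
Therefore
$$\sum_j|c_j|\le\left(\frac w\theta\right)^w\sum_{j=0}^w\frac1{j!\,(w-j)!}=\left(\frac w\theta\right)^w\frac{2^w}{w!}\le\left(\frac{2e}\theta\right)^w .\qquad\square$$
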